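# A binomial series proof of Benhenni's error formula for the reconstruction of a stationary spatial process

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weakly stationary process whose spectral density has finite moments of order $4q$ is reconstructed on $[0,1]^d$ from a grid of mesh $1/m$, by Newton interpolation of degree $2q-1$ in each variable. Benhenni (2001) found the limit of $m^{4q}$ times the integrated mean squared error. We give one short proof of his formula for all $d\ge1$ and $q\ge1$: at low frequencies the error is the tail of a binomial series, and the $d$ lowest terms of that tail give the constant. The same argument shows that the moment condition is necessary for this predictor to have error $O(m^{-4q})$, and that under this condition the best linear predictor has error $o(m^{-4q})$.

Key words: stationary spatial process, Newton interpolation, binomial series, integrated mean squared error.

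## 1 Introduction and Results

Local polynomial interpolation recovers a spatial process from a grid of observations without any knowledge of its covariance. Its mean squared error was studied by Su and Cambanis (1993) for processes on an interval with no quadratic mean derivative, by Benhenni (2001) for smooth stationary processes on a cube, and by Abramowicz and Seleznjev (2011) for locally stationary fields. This note gives a simpler proof of the two theorems of Benhenni (2001).

Throughout, $X(\mathbf t)$, $\mathbf t\in\mathbb R^d$, is a weakly stationary process with spectral density $\phi_X$, so that
$$\operatorname{Cov}(X(\mathbf s),X(\mathbf t))=\int_{\mathbb R^d}e^{i\omega'(\mathbf s-\mathbf t)}\phi_X(\omega)\,d\omega .$$
For an integer $q\ge1$, the smoothness condition is
$$\int_{\mathbb R^d}|\omega_l|^{2q}|\omega_{l'}|^{2q}\phi_X(\omega)\,d\omega<\infty,\qquad l,l'=1,\dots,d. \tag{1}$$
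A predictor $\hat X$ is judged by
$$IMSE=\int_{[0,1]^d}E|X(\mathbf t)-\hat X(\mathbf t)|^2\,d\mathbf t .$$

Let $\Delta_lg(\mathbf t)=g(\mathbf t+\mathbf e_l/m)-g(\mathbf t)$, where $\mathbf e_l$ is the $l$-th unit vector. Put $w_0=1$ and $w_j(u)=u(u-1)\cdots(u-j+1)$. For a vector $\mathbf a$ of $d$ nonnegative integers, write
$$|\mathbf a|=\sum_l a_l,\qquad \mathbf z^{\mathbf a}=\prod_l z_l^{a_l},\qquad \Delta^{\mathbf a}=\prod_l\Delta_l^{a_l},\qquad \binom{\mathbf u}{\mathbf a}=\prod_l\frac{w_{a_l}(u_l)}{a_l!}.$$
At the point $\mathbf t=(\mathbf k+\mathbf u)/m$, with $\mathbf k\in\{0,\dots,m-1\}^d$ and $\mathbf u\in[0,1)^d$, the predictor is given by Newton's formula
$$\hat X(\mathbf t)=\sum_{\max_l a_l<2q}\binom{\mathbf u}{\mathbf a}\Delta^{\mathbf a}X(\mathbf k/m). \tag{2}$$
(The coefficients printed in Benhenni (2001) contain an extra factor $m^{-|\mathbf a|}$. This must be dropped; see the remark at the end.)

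For $q=1$, formula (2) is multilinear interpolation between the vertices of the cell containing $\mathbf t$.

**Theorem 1** (Benhenni, 2001). *Let $q=1$ and assume (1). Then the predictor (2) satisfies*
$$\lim_{m\to\infty}m^4\,IMSE=\frac1{120}\int_{\mathbb R^d}\Big\{\Big(\sum_{l=1}^d\omega_l^2\Big)^2-\frac13\sum_{l<l'}\omega_l^2\omega_{l'}^2\Big\}\phi_X(\omega)\,d\omega .$$

For $q>1$, formula (2) calls for sites just outside the cube when $\mathbf t$ is near an upper face. To avoid them, take $m\ge2q$, replace each $k_l$ by $\min(k_l,m-2q+1)$, and keep the relation $\mathbf u=m\mathbf t-\mathbf k$. We call the result the *shifted* predictor. The main theorem holds with either convention.

**Theorem 2** (Benhenni, 2001). *Let $q\ge1$ and assume (1). Then the predictor (2), shifted or not, satisfies*
$$\lim_{m\to\infty}m^{4q}\,IMSE=\frac1{(2q)!^2}\int_{\mathbb R^d}h_{d,q}(\omega)\phi_X(\omega)\,d\omega ,$$
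*where*
$$h_{d,q}(\omega)=A\sum_{l=1}^d\omega_l^{4q}+2B^2\sum_{l<l'}\omega_l^{2q}\omega_{l'}^{2q},\qquad A=\int_0^1w_{2q}^2(u)\,du,\quad B=\int_0^1w_{2q}(u)\,du .$$

The only earlier proofs known to us are the original ones. For $q=1$, Benhenni uses Taylor expansions at the vertices of a cell and a lemma on the interpolation weights to show that the unwanted terms cancel. For $q>1$, he applies the interpolation remainder formula in one variable after another, and then estimates the resulting mixed differences at intermediate points. Both expansions are made at a fixed frequency, and the passage to the limit under the spectral integral is left implicit. In the related deterministic problem, Babenko, Leskevich and Mirebeau (2011) obtain exact constants from polynomial reproduction, local Taylor polynomials and a modulus of continuity for the highest derivatives.

The proof below needs no interpolation remainder formula, no lemma on the weights and no derivatives of the process. Applied to a plane wave, (2) is a partial sum of a binomial series. The terms that would have to cancel are therefore absent from the error from the start. One geometric series then gives both the limit and the bound needed to integrate it.

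The ingredients have earlier sources. The spectral expression for the error is also Benhenni's starting point, and it underlies the error kernels of Blu and Unser (1999). Reading Newton's formula as the expansion of $(1+\Delta)^u$ is classical, see Boole (1860). This form of interpolation is used in the design of fractional delay filters, see Tassart and Depalle (1997) and Candan (2007). Bounds like (7) below are usually derived from polynomial reproduction, as in Castruccio (2026, Section S5.4). Our contribution is to obtain the whole of Theorems 1 and 2 from the tail of the series.

Benhenni (2001) asks whether these predictors are asymptotically as good as the best linear one. Our estimates also answer this question under condition (1).

**Corollary.** *Let $q\ge1$.*

*(i) If (1) fails, then $m^{4q}\,IMSE\to\infty$ for the predictor (2), shifted or not.*

*(ii) If (1) holds, then the best linear predictor based on the sites $\{0,1/m,\dots,1\}^d$ has $IMSE=o(m^{-4q})$. If moreover $X$ has positive variance, the predictor (2) with this value of $q$ is not asymptotically optimal.*

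We do not consider the prediction of derivatives of $X$, which is also discussed in Benhenni (2001).

## 2 Proofs

**Proof of Theorems 1 and 2.** Put $p=2q$ and $\|\theta\|=\sum_l|\theta_l|$. For $\theta\in\mathbb R^d$ and $\mathbf u\in[0,p]^d$, define
$$R(\theta,\mathbf u)=e^{i\theta'\mathbf u}-\sum_{\max_l a_l<p}\binom{\mathbf u}{\mathbf a}\mathbf z^{\mathbf a},\qquad z_l=e^{i\theta_l}-1. \tag{3}$$

*The error as an integral.* With $\theta=\omega/m$, the operator $\Delta_l$ multiplies the function $e^{i\omega'\mathbf t}$ by $z_l$. So the error of rule (2) on this function is $e^{i\theta'\mathbf k}R(\theta,\mathbf u)$. The random error $X(\mathbf t)-\hat X(\mathbf t)$ has mean zero, because (2) is exact on constants. Since $\operatorname{Var}\sum_jc_jX(\mathbf s_j)=\int|\sum_jc_je^{i\omega'\mathbf s_j}|^2\phi_X(\omega)\,d\omega$ for every finite sum,
$$E|X(\mathbf t)-\hat X(\mathbf t)|^2=\int_{\mathbb R^d}|R(\omega/m,\mathbf u)|^2\phi_X(\omega)\,d\omega . \tag{4}$$
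The right side does not involve $\mathbf k$. For the unshifted predictor all $m^d$ cells therefore contribute equally, and
$$m^{2p}\,IMSE=\int_{\mathbb R^d}\int_{[0,1]^d}|m^pR(\omega/m,\mathbf u)|^2\,d\mathbf u\;\phi_X(\omega)\,d\omega . \tag{5}$$

*The binomial series.* Suppose that $\rho=p\|\theta\|\le1/2$. Then $|z_l|\le|\theta_l|<1$, and $e^{i\theta_lu_l}$ is the principal value of $(1+z_l)^{u_l}$. Multiplying the $d$ absolutely convergent binomial series gives $e^{i\theta'\mathbf u}=\sum_{\mathbf a}\binom{\mathbf u}{\mathbf a}\mathbf z^{\mathbf a}$, so
$$R(\theta,\mathbf u)=\sum_{\max_l a_l\ge p}\binom{\mathbf u}{\mathbf a}\mathbf z^{\mathbf a}.$$
Every term here has degree $|\mathbf a|\ge p$, with equality only for $\mathbf a=p\mathbf e_1,\dots,p\mathbf e_d$. The coefficient $\binom{\mathbf u}{\mathbf a}$ is a product of $|\mathbf a|$ factors $(u_l-j)/(j+1)$ with $j\ge0$, each of modulus at most $p$. Hence the moduli of the terms of degree $s$ add up to at most $(p\sum_l|z_l|)^s\le\rho^s$. Summing over $s$ gives
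$$|R(\theta,\mathbf u)|\le2\rho^p,\qquad \Big|R(\theta,\mathbf u)-\frac1{p!}\sum_{l=1}^dw_p(u_l)z_l^p\Big|\le2\rho^{p+1}. \tag{6}$$

*Passage to the limit.* By (3), $R$ is bounded on $\mathbb R^d\times[0,p]^d$. Using this for $\rho>1/2$ and the first inequality of (6) for $\rho\le1/2$, we get, for all $\theta$,
$$|R(\theta,\mathbf u)|\le C\min(1,\|\theta\|)^p, \tag{7}$$
where $C$ depends only on $p$ and $d$. For $\theta=\omega/m$ with $\omega$ fixed, we have $mz_l\to i\omega_l$, so the second inequality of (6) gives
$$m^pR(\omega/m,\mathbf u)\longrightarrow\frac{i^p}{p!}\sum_{l=1}^dw_p(u_l)\,\omega_l^p . \tag{8}$$
By (7), the integrand in (5) is at most $C^2\|\omega\|^{2p}\phi_X(\omega)$, which is integrable by the cases $l=l'$ of (1). Dominated convergence yields
$$m^{2p}\,IMSE\longrightarrow\frac1{p!^2}\int_{\mathbb R^d}\int_{[0,1]^d}\Big(\sum_{l=1}^dw_p(u_l)\,\omega_l^p\Big)^2d\mathbf u\;\phi_X(\omega)\,d\omega .$$
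On expanding the square, the inner integral is $h_{d,q}(\omega)$. This is Theorem 2 for the unshifted predictor.

Shifting changes the predictor only on a set of volume at most $dp/m$, and leaves $\mathbf u$ in $[0,p]^d$. By (4) and (7), both predictors have mean squared error $O(m^{-2p})$ uniformly in $\mathbf t$. Their integrated errors thus differ by $O(m^{-2p-1})$, and the limit is the same.

For $q=1$ we have $A=1/30$ and $B=-1/6$. Hence
$$\frac{h_{d,1}(\omega)}{2!^2}=\frac1{120}\Big(\sum_l\omega_l^4+\frac53\sum_{l<l'}\omega_l^2\omega_{l'}^2\Big),$$
which gives Theorem 1. ∎

**Proof of the Corollary.** Formulas (4)–(8) were obtained without using (1). Also $A>B^2$, since $w_p$ is not constant, and
$$h_{d,q}(\omega)=(A-B^2)\sum_l\omega_l^{2p}+B^2\Big(\sum_l\omega_l^p\Big)^2\ge(A-B^2)\sum_l\omega_l^{2p}. \tag{9}$$

(i) We have $2|\omega_l\omega_{l'}|^p\le\omega_l^{2p}+\omega_{l'}^{2p}$. So if (1) fails, (9) gives $\int h_{d,q}\phi_X=\infty$. For the unshifted predictor the claim follows from (5), (8) and Fatou's lemma. Shifting leaves at least a proportion $1-dp/m$ of the equal cell contributions unchanged, so the claim holds in that case too.

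(ii) The best linear predictor is at least as accurate as the shifted predictor with $q+1$ in place of $q$. Apply (4) and (7) with $p+2$ in place of $p$. The integrated error of the latter predictor, multiplied by $m^{2p}$, is then at most a constant times
$$\int_{\mathbb R^d}\|\omega\|^{2p}\min(1,\|\omega\|/m)^4\,\phi_X(\omega)\,d\omega .$$
This tends to $0$ by (1) and dominated convergence. In contrast, (9) shows that the limit in Theorem 2 is positive when $\int\phi_X>0$. ∎

**Remark.** Keeping the printed factor $m^{-|\mathbf a|}$ in (2) would replace $z_l$ by $z_l/m$ in (3). We would then have $mR(\omega/m,\mathbf u)\to i\omega'\mathbf u$, and Fatou's lemma would give $\liminf m^2\,IMSE>0$ whenever $X$ has positive variance. Benhenni's theorem must therefore be read with the usual Newton coefficients, as in (2).
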